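# One Bit per Iteration: Sharp Rates for Score Climbing with Many Parallel Chains over Convex Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Score climbing fits a variational approximation to the states of independent Metropolis–Hastings (IMH) chains and uses the fit as their next proposal. We determine how quickly this feedback removes the bias of the chains. Our main tool is an entropy inequality for the IMH kernel in which the *mean* importance weight of the current states replaces the largest weight.

In the limit of many chains, with a maximum likelihood refit over any convex family, the total variation bias after $T$ iterations is at most $\sqrt{D/(T\log(1+1/W))}$. Here $D$ is the initial inclusive Kullback–Leibler (KL) divergence, and $W$ is the weight bound of the *best* member of the family. The constant $\log(1+1/W)$ is optimal, and for $W\ge2$ so is the order $T^{-1/2}$. For mixtures of $J$ fixed components, polynomially many chains give a comparable guarantee.

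For the unrestricted family, we solve the many-chain dynamics exactly. With unit step size, $t$ iterations reproduce $2^t$ steps of the non-adaptive chain. With step size $\gamma$, the base $2$ becomes $1+\sqrt\gamma$. All our rates count iterations rather than total target evaluations.

## 1 INTRODUCTION

Let $\pi$ be a posterior distribution. Inclusive variational inference (VI) looks for the member $q$ of a family $\mathcal Q$ that minimizes $D_{\mathrm{KL}}(\pi\,\|\,q)$. The gradient of this objective is an expectation under $\pi$. Score climbing [Naesseth et al., 2020, Ou and Song, 2020] estimates it with Markov chains that draw their proposals from the current $q$.

Anonymous [2022] introduced the *parallel state estimator*, which advances $N$ persistent chains by one IMH transition per iteration (see also Kim et al. 2022). Such short chains ought to be badly biased, yet they performed well. The explanation offered was a feedback loop: better states improve $q$, and a better $q$ improves the states.

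That loop was not quantified. The bias bound of Anonymous [2022, Theorem 3] concerns a fixed proposal and contains a term proportional to $1-1/w^*$, where $w^*=\sup\pi/q$. The rates of Kim et al. [2022] assume a bound on $w^*$ over the whole family. Since $w^*\ge\exp D_{\mathrm{KL}}(\pi\,\|\,q)$, these analyses pay exponentially for a poor initial fit.

We analyze the loop itself and find that, with many chains and a convex family, the price is linear. A chain with a frozen proposal accumulates states of ever larger weight, and this slows it down. A maximum likelihood refit over a convex family resets the mean weight to at most the weight bound of the best member. We prove that the mean weight is enough to guarantee progress.

- ➤ For any target and proposal, we bound the decrease of the inclusive KL under IMH in terms of the mean weight (**Section 3.2**).
- ➤ For convex families containing one proposal with bounded weights, the number of iterations is linear in the initial KL in the many-chain limit. We also treat proximal steps and finitely many chains for finite mixtures (**Section 3.3**).
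- ➤ For the unrestricted family, we solve the many-chain dynamics for every target and step-size schedule (**Section 3.4**).
- ➤ We give matching lower bounds for the full refit and for the unrestricted family (**Section 4**).

## 2 BACKGROUND

**Notation** The state space is a standard Borel space. All proposals and initial laws are absolutely continuous with respect to $\pi$, which is automatic for densities when $\pi$ is positive. We write
$$D(\mu)=D_{\mathrm{KL}}(\pi\,\|\,\mu),\qquad \mathrm{TV}(\mu)=\sup_E|\mu(E)-\pi(E)|.$$
Neither quantity increases under a $\pi$-invariant kernel. If the states have law $\mu$ and the score has norm at most $L$, the score estimator has bias at most $2L\,\mathrm{TV}(\mu)$. We therefore measure bias by $\mathrm{TV}$.

**The IMH Kernel** For a proposal $q$, let $v=dq/d\pi$, and let $w=1/v\in(0,\infty]$ be the importance weight. The IMH kernel is
$$K_q(z,dy)=\min\{v(z),v(y)\}\,\pi(dy)+h(v(z))\,\delta_z(dy),\qquad h(u)=\mathbb E_\pi(v-u)_+ . \tag{1}$$
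The *mean weight* of a law $\mu$ and the *best weight bound* of a family are
$$W(\mu,q)=\mathbb E_\mu[w],\qquad W_{\mathcal Q}=\inf_{q\in\mathcal Q}\operatorname{ess\,sup}\frac{\pi}{q}.$$
The condition $W_{\mathcal Q}<\infty$ concerns only one member of $\mathcal Q$, which the algorithm need not know.

**The Many-Chain Limit** With infinitely many parallel chains, the empirical distribution of the states is replaced by their law $\mu_t$. The algorithm becomes
$$\mu_{t+1}=\mu_tK_{q_t}, \tag{2}$$
where $q_t$ is fitted to $\mu_t$ by climbing the expected log-likelihood $\mathbb E_{\mu_t}\log q$. Theorem 3 justifies this limit for finite mixtures.

## 3 BIAS OF SCORE CLIMBING WITH PARALLEL CHAINS

### 3.1 MOTIVATION AND OVERVIEW

**Motivating Example** Take $\pi=\mathcal N(m,I)$ and $q_0=\mathcal N(0,I)$, and put $D=|m|^2/2$. The weights are unbounded, and $\log w\sim\mathcal N(D,2D)$ under $\pi$. As $D$ grows, the frozen chain needs $\exp(D+O(\sqrt D))$ steps to reach a fixed accuracy. If the proposal is replaced by the law of the states after each transition, $D/\log2+O(\sqrt D)$ iterations are necessary and sufficient. For $D=50$, the leading terms are about $5\times10^{21}$ and $72$.

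**Overview of the Results** The argument has four parts.

❶ Far from stationarity, one transition removes at least about $\log(1+1/W(\mu,q))$ nats of inclusive KL (Theorem 1).

❷ A refit over a convex family ensures $W(\mu_t,q_t)\le W_{\mathcal Q}$ (Theorems 2 and 3).

❸ Powers of an IMH kernel are again IMH kernels, which makes the unrestricted case solvable (Theorems 4 and 5).

❹ A three-state example and a domination argument show that the rates are sharp (Theorem 6 and Proposition 2).

### 3.2 THE MEAN WEIGHT CONTROLS PROGRESS

**Theorem 1.** *Let $D(\mu)<\infty$. For every proposal $q$ and every integer $k\ge1$,*
$$D(\mu)-D(\mu K_q^k)\ \ge\ \mathrm{TV}(\mu K_q^k)^2\,\log\Big(1+\frac{k}{W(\mu,q)}\Big).$$

*Proof.* The proof is in Appendix A.2.

The theorem needs no warm start, no bound on the weights and no regularity of the target.

**Corollary 1.** *Let $D(\mu_0)<\infty$ and $\mu_{t+1}=\mu_tK_{q_t}R_t$, with arbitrary proposals $q_t$ and arbitrary $\pi$-invariant kernels $R_t$. Put $W_t=W(\mu_t,q_t)$ and $\overline W=T^{-1}\sum_{t<T}W_t$, and assume $\overline W<\infty$. Then*
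$$\mathrm{TV}(\mu_T)^2\le\frac{D(\mu_0)}{\sum_{t<T}\log(1+1/W_t)}\le\frac{D(\mu_0)\,(\overline W+\frac12)}{T}.$$

*Proof.* Sum Theorem 1 over $t$, using $\mathrm{TV}(\mu_T)\le\mathrm{TV}(\mu_tK_{q_t})$ and $D(\mu_{t+1})\le D(\mu_tK_{q_t})$. Then use $\log(1+1/x)\ge1/(x+\frac12)$ and Jensen's inequality. □

Note that $W(q,q)\le1$. For a frozen chain started from its proposal, Theorem 1 thus gives $\mathrm{TV}^2\le D(q)/\log(1+T)$. If instead $q_t=\mu_t$ at every step, it gives $\mathrm{TV}^2\le D(q)/(T\log2)$. The same inequality produces both time scales of the motivating example.

### 3.3 CONVEX VARIATIONAL FAMILIES

A family is *convex* if it is closed under mixing. Examples are histograms, mixtures of fixed components, and Gaussian mixtures with any number of components. We call $q_t\in\mathcal Q$ a *maximum likelihood fit* to $\mu_t$ if $q_t>0$ $\mu_t$-almost everywhere and no $q\in\mathcal Q$ has $\mathbb E_{\mu_t}\log(q/q_t)>0$.

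For fixed components $\varphi_1,\dots,\varphi_J$ and a probability vector $a$, we write $q_a=\sum_ja_j\varphi_j$ and $\bar q=J^{-1}\sum_j\varphi_j$.

**Theorem 2.** *Consider the many-chain dynamics (2), with $D=D(\mu_0)<\infty$ and $W=W_{\mathcal Q}<\infty$.*

*(a) If $\mathcal Q$ is convex and each $q_t$ is a maximum likelihood fit to $\mu_t$, then*
$$\mathrm{TV}(\mu_T)^2\le\frac{D}{T\log(1+1/W)}\le\frac{D\,(W+\frac12)}{T}.$$

*(b) Let $\mathcal Q=\{q_a\}$ and $\gamma>0$. Starting from the uniform vector $a_{-1}$, let $q_t=q_{a_t}$ be given by the proximal step*
$$a_t=\arg\max_a\Big\{\gamma\,\mathbb E_{\mu_t}\log(q_a/\bar q)-D_{\mathrm{KL}}(a\,\|\,a_{t-1})\Big\}.$$
*Then*
$$\mathrm{TV}(\mu_T)^2\le\frac{D\,(W+\frac12)}{T}+\frac{DW\log J}{\gamma T^2}.$$

*Proof.* The proof is in Appendix A.3.

A frozen chain that is handed the best proposal has worst-case mixing time of order $W$ [Mengersen and Tweedie, 1996, Smith and Tierney, 1996]. By part (a), score climbing reaches any fixed accuracy within a factor $O(1+D)$ of that time, even if every proposal it uses has unbounded weights. If $\pi\in\mathcal Q$, each iteration removes at least $\mathrm{TV}(\mu_{t+1})^2$ bits from $D(\mu_t)$.

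**Finitely Many Chains** Consider the following algorithm, in which the proposal depends on the chains that use it. Draw $N$ independent states from $\bar q$. At iteration $t$, compute a maximum likelihood mixture $\hat q_t$ for the $N$ current states and set $q_t=(1-\epsilon)\hat q_t+\epsilon\bar q$. Then apply $K_{q_t}$ independently to each state.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $\mathcal Q=\{q_a\}$ have $J\ge2$ components and $W=W_{\mathcal Q}<\infty$. Let $T\ge1$, $0<\epsilon\le\frac12$ and $N\ge CJ^3T^3\epsilon^{-4}\log(JT/\epsilon)$. Put*
$$\tau=\sqrt{\frac{\big((1+3\epsilon)W+\frac12\big)\log(JW)}{T}}.$$
*After $T$ iterations, the law of a uniformly chosen chain is within $\tau+2\epsilon$ of $\pi$ in total variation. Moreover, with probability at least $1-\epsilon$,*
$$D(q_T)\le\inf_{q\in\mathcal Q}D(q)+2(\tau+3\epsilon)\log(J/\epsilon).$$

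*Proof.* The proof is in Appendix A.4.

Thus $O(W\log(JW))$ iterations give a fixed accuracy in total variation, on any state space. The usual minorization argument, based on the defensive component $\epsilon\bar q$, gives $O(JW)$.

### 3.4 EXACT SOLUTION FOR THE UNRESTRICTED FAMILY

For the family of all distributions, the natural gradient of $\mathbb E_\mu\log q$ in mean coordinates is $\mu-q$. One gradient step per transition, with step sizes $\gamma_t\in[0,1]$, gives
$$\mu_0=q_0,\qquad\mu_{t+1}=\mu_tK_{q_t},\qquad q_{t+1}=(1-\gamma_t)q_t+\gamma_t\mu_{t+1}. \tag{3}$$
Let $\nu_n=q_0K_{q_0}^{\,n-1}$ be the law of the frozen chain after $n$ steps, counting the initial draw as the first. Let $w_0=\pi/q_0$.

**Theorem 4.** *Define the laws of positive integers $A_t$ and $B_t$ recursively from $A_0=B_0=1$:*

- *$A_{t+1}$ is the sum of independent copies of $A_t$ and $B_t$;*
- *$B_{t+1}$ is a copy of $A_{t+1}$ with probability $\gamma_t$, and a copy of $B_t$ otherwise.*

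*For every $\pi$ and $q_0$, the solution of (3) is*
$$\mu_t=\mathbb E\,\nu_{A_t},\qquad q_t=\mathbb E\,\nu_{B_t},\qquad K_{q_t}=\mathbb E\,K_{q_0}^{B_t}.$$
*In particular, if $\gamma_t\equiv1$, then $\mu_t=\nu_{2^t}$. If also $w_0\le w^*$, then $\mathrm{TV}(\mu_t)\le(1-1/w^*)^{2^t}$.*

*Proof.* The proof is in Appendix A.5.

Score climbing therefore runs the frozen chain on a faster clock. The clock is the size of a two-type branching process that does not depend on the target. This determines the whole convergence curve.

**Theorem 5.** *In (3), let $\gamma_t\equiv\gamma\in(0,1]$. Put $c=\log(1+\sqrt\gamma)$ and $G(x)=\pi(\log w_0>x)$. For all $t\ge0$ and $0<\epsilon<1$,*
$$G\Big(ct+\log\frac{2}{\epsilon\sqrt\gamma}\Big)-\epsilon\ \le\ \mathrm{TV}(\mu_t)\ \le\ G\Big(ct-2-3\log\frac1\epsilon\Big)+2\epsilon .$$

*Proof.* The proof is in Appendix A.6.

**Cutoff** Suppose that $\pi$ and $q_0$ are $d$-fold products of fixed laws. Let the log weight of one coordinate have mean $D_1$ and variance $\sigma^2\in(0,\infty)$ under $\pi$. For fixed $\gamma$ and $x$, Theorem 5 and the central limit theorem give, as $d\to\infty$,
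$$\mathrm{TV}(\mu_t)\to1-\Phi(x)\qquad\text{at}\quad t=\Big\lfloor\frac{dD_1+x\sigma\sqrt d}{\log(1+\sqrt\gamma)}\Big\rfloor,$$
where $\Phi$ is the standard normal distribution function. For $\gamma=1$, the mixing time is, to first order, the initial inclusive KL measured in bits.

**Local Moves** Learned proposals are often alternated with local MCMC moves. With unit step size, such moves never slow convergence.

**Proposition 1.** *Let $\mu_0=q_0$ and $\mu_{t+1}=\mu_tK_{\mu_t}R_t$, with arbitrary $\pi$-invariant kernels $R_t$. Then $\mathrm{TV}(\mu_t)\le\mathrm{TV}(\nu_{2^t})$.*

*Proof.* The proof is in Appendix A.7.

## 4 OPTIMALITY

### 4.1 CONVEX FAMILIES

Let $\mathcal E(D,W,T)$ be the supremum of $\mathrm{TV}(\mu_T)$ over all instances of Theorem 2(a) with $D(\mu_0)\le D$ and $W_{\mathcal Q}\le W$.

**Theorem 6.** *For $D>0$, $W\ge1$ and $T\ge1$,*
$$\mathcal E(D,W,T)\ge1-e^{-D}(1+1/W)^T.$$
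*If $D\ge1$, $W\ge2$ and $T\ge DW$, then*
$$0.3\sqrt{DW/T}\le\mathcal E(D,W,T)\le1.12\sqrt{DW/T}.$$

*Proof.* The proof is in Appendix A.8.

Fix $W$ and let $D\to\infty$ with $T\sim xD/\log(1+1/W)$. The worst-case bias tends to one if $x<1$, and by Theorem 2 it stays away from one if $x>1$. Hence the constant $\log(1+1/W)$ cannot be improved.

### 4.2 OTHER KERNELS AND RESTARTED CHAINS

A *selection scheme of width $k$* is a many-chain scheme of the following form, started from $\mu_0=q_0$. Each chain draws $k$ proposals from $q_t$ and selects its next state, by any rule, from these and its current state. The next proposal is $q_{t+1}=(1-\gamma)q_t+\gamma\rho_t$, where $\rho_t$ is the law of a point selected from the same $k+1$ candidates, possibly by another rule.

This covers the many-chain versions of the sequential and single state estimators, with or without Rao–Blackwellization. It excludes resampling across chains.

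**Proposition 2.** *In a selection scheme of width $k$, both $\mu_t$ and $q_t$ are at most $(k+1)^tq_0$. If the chains are restarted from $q_t$ at every iteration, then $q_t\le(1+k\gamma)^tq_0$. Any law $\mu\le Mq_0$ satisfies, for every $\epsilon>0$,*
$$\mathrm{TV}(\mu)\ge G\big(\log(M/\epsilon)\big)-\epsilon. \tag{4}$$

*Proof.* The law of a selected point is at most the sum of the laws of the candidates. This sum is $\mu_t+kq_t$, or $(k+1)q_t$ after a restart. Induction gives the first two claims. For (4), Markov's inequality gives $\mu(w_0>M/\epsilon)\le Mq_0(w_0>M/\epsilon)\le\epsilon$. □

Since $\log(k+1)\le k\log2$, no selection scheme gains more than one bit for each proposal drawn by a chain. A single IMH transition with $\gamma=1$ attains this limit.

The proposition also shows what persistence contributes. For $k=1$ and small $\gamma$, restarted chains advance at rate at most $\gamma$, whereas persistent chains advance at rate about $\sqrt\gamma$.

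## 5 RELATED WORKS

**Frozen Proposals** Liu [1996] and Smith and Tierney [1996] obtained the spectrum and the powers of the IMH kernel. Our Lemma 1 recasts their formula and applies it to real exponents. Unbounded weights are treated by Deligiannidis et al. [2024] and Daeijavad and Asoodeh [2026]. Brown [2026] shows that the logarithm of the required chain length is governed by the inclusive KL when the log weight concentrates, as Chatterjee and Diaconis [2018] did for importance sampling. Theorem 5 shows that adaptation removes this logarithm.

**Adaptive and Nonlinear Samplers** The closest results concern samplers whose proposal depends on their own law. Gabrié et al. [2022] study a continuous-time limit with a perfectly trained proposal, and obtain exponential convergence after a delay of order $\log\sup w_0$. Clarté et al. [2022] develop a mean-field theory for collective proposals under bounds on density ratios. Lu et al. [2023] prove related results for birth–death dynamics.

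Our results allow unbounded initial weights and misspecified families, and they give sharp constants and an exact solution. For adaptive IMH with a single chain, Andrieu and Moulines [2006] ensure ergodicity through a fixed defensive component.

**Borrowed Tools** The optimality condition used in Theorem 2(a) is classical in mixture estimation [Lindsay, 1983]. Douc et al. [2007] adapt mixture weights toward the inclusive KL optimum in importance sampling. The telescoping argument in Theorem 2(b) is standard for entropic proximal methods [Chen and Teboulle, 1993]. The doubling in Theorem 4 resembles the composition property of best-of-$n$ selection used by Sessa et al. [2024]. That iteration concentrates on maximizers of a reward, whereas (3) has $\pi$ as a fixed point.

## 6 DISCUSSIONS

With many chains and a convex family, the feedback proposed by Anonymous [2022] can shorten the burn-in exponentially. The inclusive KL enters twice. Its optimality condition bounds the mean weight, and its initial value bounds the number of iterations.

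Two limits should be kept in mind. First, we count iterations, and the number of chains in Theorem 3 is large and not optimized. No comparable saving in total evaluations can hold in this generality: if $\pi$ is an unknown one of $J$ well-separated components, finding it takes order $J$ evaluations. Second, mean-field Gaussians and normalizing flows do not form convex families. Theorem 1 holds for such proposals, but we have not bounded their mean weight along the iterations. Corollary 1 shows that such a bound would suffice in the many-chain limit.

# Appendix

## A PROOFS

### A.1 POWERS OF THE IMH KERNEL

Fix $q$. Let $\bar v=\operatorname{ess\,sup}v\in[1,\infty]$, and choose a version of $v$ with $v\le\bar v$. For $0\le u<\bar v$, put
$$S_u=\{v>u\},\qquad p(u)=\pi(S_u),\qquad\pi_u=\pi(\cdot\mid S_u).$$
Then $h(u)=\int_u^{\bar v}p$ and $h(0)=1$.

Let $P_u$ be the kernel that draws from $\pi_u$ when the state lies in $S_u$ and otherwise stays put. It is $\pi$-reversible. Because the sets $S_u$ are nested,
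$$P_uP_{u'}=P_{u\wedge u'},\qquad\pi_uP_{u'}=\pi_{u\wedge u'}. \tag{5}$$
For real $\theta>0$, let $U_\theta$ satisfy $\mathbb P(U_\theta>u)=h(u)^\theta$, so that its density is $\theta h^{\theta-1}p$. Define $K^\theta=\mathbb EP_{U_\theta}$ and $K^0=I$.

**Lemma 1.** *(a) If $U$ has a density on $[0,\bar v)$, then $\mathbb EP_U$ is the IMH kernel with proposal $\mathbb E\pi_U$.*

*(b) We have $K^1=K_q$ and $K^\theta K^{\theta'}=K^{\theta+\theta'}$. For integers $n\ge1$, $qK_q^{n-1}=\mathbb E\pi_{U_n}$.*

*Proof.* Let $g$ be the density of $U$ and put $f(x)=\int_0^xg/p$. Then $\mathbb E\pi_U$ has density $f(v)$ with respect to $\pi$, and
$$\mathbb EP_U(z,dy)=f\big(v(z)\wedge v(y)\big)\,\pi(dy)+\mathbb P\big(U\ge v(z)\big)\,\delta_z(dy). \tag{6}$$
Since $f$ is nondecreasing, the first term is the first term of (1) for the density ratio $f(v)$. Both kernels have total mass one, which proves (a).

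For $U_1$ we have $f(x)=x$, so $\mathbb E\pi_{U_1}=q$ and $K^1=K_q$. The minimum of independent copies of $U_\theta$ and $U_{\theta'}$ has the law of $U_{\theta+\theta'}$. Together with (5), this proves (b). □

### A.2 PROOF OF THEOREM 1

Write $W=W(\mu,q)$. The claim is trivial if $W=\infty$, so assume $W<\infty$. Then $r=d\mu/d\pi$ and $v$ are positive $\pi$-almost everywhere, and $W=\mathbb E_\pi[r/v]$.

**Interpolation** By reversibility, $\mu K^\theta$ has density $r_\theta=K^\theta r$. For $\theta>0$,
$$r_\theta(z)=h(v(z))^\theta r(z)+\theta\int_0^{v(z)}h(u)^{\theta-1}\mu(S_u)\,du. \tag{7}$$
For almost every $z$, this is finite for all rational $\theta>0$. Dominated convergence then shows that $\theta\mapsto r_\theta(z)$ is continuous on $(0,\infty)$.

Put $F(\theta)=\mathbb E_\pi\log r_\theta=-D(\mu K^\theta)$. By the semigroup property, $F$ is finite and nondecreasing on $[0,\infty)$.

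**Growth of the Mean Weight** Define
$$\tilde v(z)=\int_0^{v(z)}\frac{du}{h(u)}\in[v(z),\infty].$$
Since $h\le1$, equation (7) gives $r_\theta\le r+\theta\tilde v$. Fix $M<\infty$ and set $v_M=\tilde v\wedge M$. Splitting according to whether $\tilde v\le M$, we get
$$\mathbb E_\pi[r_\theta/v_M]\le W+\theta+1/M. \tag{8}$$

**Entropy Dissipation** Let $\psi(x)=x-1-\log x\ge0$. For $\delta>0$, we have $r_{\theta+\delta}=K^\delta r_\theta$, and $K^\delta$ preserves $\pi$. Therefore
$$F(\theta+\delta)-F(\theta)=\iint\psi\Big(\frac{r_\theta(y)}{r_{\theta+\delta}(z)}\Big)K^\delta(z,dy)\,\pi(dz).$$
By (6),
$$\delta^{-1}K^\delta(z,dy)\ge\Big(\int_0^{v(z)\wedge v(y)}h(u)^{\delta-1}du\Big)\pi(dy).$$
As $\delta\downarrow0$, the integral in parentheses increases to $\tilde v(z)\wedge\tilde v(y)$.

Apply Fatou's lemma and symmetrize in $z$ and $y$, using $\psi(x)+\psi(1/x)=(x-1)^2/x$. At every $\theta>0$ where $F$ is differentiable, this gives
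$$F'(\theta)\ge\frac12\iint\big(v_M(z)\wedge v_M(y)\big)\frac{(r_\theta(z)-r_\theta(y))^2}{r_\theta(z)\,r_\theta(y)}\,\pi(dz)\pi(dy). \tag{9}$$

**Conclusion** Jensen's inequality gives
$$2\,\mathrm{TV}(\mu K^\theta)=\mathbb E_\pi|r_\theta-1|\le\iint|r_\theta(z)-r_\theta(y)|\,\pi(dz)\pi(dy).$$
By Cauchy–Schwarz, (9) and (8),
$$\begin{aligned}4\,\mathrm{TV}(\mu K^\theta)^2&\le2F'(\theta)\iint r_\theta(z)r_\theta(y)\Big(\frac1{v_M(z)}+\frac1{v_M(y)}\Big)\pi(dz)\pi(dy)\\&\le4F'(\theta)\,(W+\theta+1/M).\end{aligned}$$
Let $M\to\infty$. For $\theta\le k$, we have $\mathrm{TV}(\mu K^\theta)\ge\mathrm{TV}(\mu K^k)$. A nondecreasing function is differentiable almost everywhere, and its increment is at least the integral of its derivative. Hence
$$F(k)-F(0)\ge\mathrm{TV}(\mu K^k)^2\int_0^k\frac{d\theta}{W+\theta}=\mathrm{TV}(\mu K^k)^2\log(1+k/W).\qquad\square$$

### A.3 PROOF OF THEOREM 2

**Part (a)** Fix $q\in\mathcal Q$. For $0<\eta<1$, the mixture $(1-\eta)q_t+\eta q$ lies in $\mathcal Q$, so
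$$\mathbb E_{\mu_t}\Big[\eta^{-1}\log\big(1+\eta(q/q_t-1)\big)\Big]\le0.$$
For $\eta\le\frac12$, the integrand is at least $-2\log2$. It increases to $q/q_t-1$ as $\eta\downarrow0$. Monotone convergence gives
$$\mathbb E_{\mu_t}[q/q_t]\le1\qquad\text{for all }q\in\mathcal Q. \tag{10}$$
If $\pi\le W'q$, it follows that $W(\mu_t,q_t)\le W'$. Taking the infimum gives $W(\mu_t,q_t)\le W$, and Corollary 1 applies.

**Part (b)** The objective is upper semicontinuous and strictly concave on the simplex. Its maximizer is interior, because the likelihood term is concave and the entropy term has infinite inward slope at the boundary.

With $g_{t,j}=\mathbb E_{\mu_t}[\varphi_j/q_t]$, the optimality condition reads
$$\log(a_{t,j}/a_{t-1,j})=\gamma g_{t,j}-c_t$$
for a constant $c_t$. Average over $j$ with weights $a_{t,j}$. Since $\sum_ja_{t,j}g_{t,j}=1$, this gives $\gamma-c_t=D_{\mathrm{KL}}(a_t\,\|\,a_{t-1})\ge0$.

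Summing the optimality condition over $t$ now yields $\sum_{t<T}g_{t,j}\le T+\gamma^{-1}\log J$ for every $j$. Therefore $\overline W\le W\big(1+\log J/(\gamma T)\big)$, and Corollary 1 applies. □

### A.4 PROOF OF THEOREM 3

We may restrict the space to $\{\bar q>0\}$, which has full $\pi$-measure. Let $\hat\mu_t$ be the empirical distribution of the states. Define the random law $\mu_t=\bar qK_{q_0}\cdots K_{q_{t-1}}$ from the proposals actually used. With $e_0=\hat\mu_0-\bar q$ and $e_s=\hat\mu_s-\hat\mu_{s-1}K_{q_{s-1}}$,
$$\hat\mu_t-\mu_t=\sum_{s=0}^te_sK_{q_s}\cdots K_{q_{t-1}}. \tag{11}$$
The later proposals depend on $e_s$, so we bound $e_s$ uniformly over all proposal sequences.

**Test Functions** All proposals have coefficients in $\Delta=\{a:\ \sum_ja_j=1,\ a_j\ge\epsilon/J\}$. Put $\Lambda=\log(J/\epsilon)\ge1$ and fix a measurable set $E$. Let $\mathcal F$ consist of $1_E$ and the functions
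$$\frac{\epsilon\varphi_j}{Jq_a},\qquad\frac1\Lambda\log\frac{q_a}{\epsilon\bar q}\qquad(j\le J,\ a\in\Delta).$$
All of these take values in $[0,1]$. Let $\mathcal G$ consist of the functions obtained by applying at most $T$ kernels $K_{q_a}$, with possibly different $a\in\Delta$, to a member of $\mathcal F$.

Suppose $a,a'\in\Delta$ and $\|a-a'\|_\infty\le\xi\epsilon/J$. Then both $q_a/q_{a'}$ and its reciprocal are at most $1+\xi$. So the corresponding members of $\mathcal F$ differ by at most $\xi$. By (1), also $\|K_{q_a}f-K_{q_{a'}}f\|_\infty\le\xi$ whenever $0\le f\le1$.

Hence $\mathcal G$ has a $(T+1)\xi$-net in the supremum norm of size at most
$$(T+1)(J+2)\big(2J/(\xi\epsilon)\big)^{J(T+1)}.$$

**Concentration** Take $\eta=\epsilon^2/(2J(T+1))$ and $\xi=\eta/(2(T+1))$. Given the past, the chains move independently. For a fixed $g\in\mathcal G$, Hoeffding's inequality thus gives $\mathbb P(|e_s(g)|>\eta)\le2e^{-2N\eta^2}$.

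The logarithm of the size of the net is $O(JT\log(JT/\epsilon))$. For $C$ large enough, a union bound shows that, with probability at least $1-\epsilon$, we have $|e_s(g)|\le2\eta$ for all $s\le T$ and $g\in\mathcal G$. On this event, (11) gives
$$|\hat\mu_t(f)-\mu_t(f)|\le\epsilon^2/J\qquad(t\le T,\ f\in\mathcal F). \tag{12}$$

**Bias** The argument for (10), applied to the empirical likelihood, gives $\hat\mu_t(\varphi_j/q_t)\le1/(1-\epsilon)$. By (12),
$$\mu_t(\varphi_j/q_t)\le\frac1{1-\epsilon}+\epsilon\le1+3\epsilon.$$
So $W(\mu_t,q_t)\le(1+3\epsilon)W$. Also $D(\bar q)\le\log(JW)$, because $\bar q\ge q/J$ for every $q\in\mathcal Q$.

Corollary 1 holds for every sequence of proposals, and in particular for the realized one. It gives $\mathrm{TV}(\mu_T)\le\tau$ on the event above. Therefore $|\mathbb E\hat\mu_T(E)-\pi(E)|\le\tau+2\epsilon$. Since $E$ was arbitrary, this proves the first claim.

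**Excess KL** On the same event, $|\hat\mu_T(f)-\pi(f)|\le\tau+\epsilon$ for all $f\in\mathcal F$. For $q\in\mathcal Q$, put $q'=(1-\epsilon)q+\epsilon\bar q$. Using $-\log(1-\epsilon)\le2\epsilon$,
$$D(q_T)-D(q)\le\pi\Big(\log\frac{q'}{q_T}\Big)+2\epsilon\le\hat\mu_T\Big(\log\frac{q'}{q_T}\Big)+2\Lambda(\tau+\epsilon)+2\epsilon.$$
The empirical term is at most $2\epsilon$, because $q_T\ge(1-\epsilon)\hat q_T$ and $\hat q_T$ maximizes the likelihood. The total is at most $2\Lambda(\tau+3\epsilon)$. □

### A.5 PROOF OF THEOREM 4

Use Appendix A.1 with $q=q_0$. For a random positive integer $B$, the mixture $U_B$ has a density. By Lemma 1, the IMH kernel with proposal $\mathbb E\nu_B$ is therefore $\mathbb EK_{q_0}^B$.

Suppose $\mu_t=\mathbb E\nu_{A_t}$ and $q_t=\mathbb E\nu_{B_t}$. Taking $A_t$ and $B_t$ independent,
$$\mu_{t+1}=\mathbb E\big[\nu_{A_t}K_{q_0}^{B_t}\big]=\mathbb E\nu_{A_t+B_t}.$$
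The formula for $q_{t+1}$ follows from (3). This completes the induction.

Next, $\mathrm{TV}(\pi_u)=\pi(v\le u)$ and $\nu_n=\mathbb E\pi_{U_n}$. Convexity gives $\mathrm{TV}(\nu_n)\le\mathbb E_\pi[h(v)^n]$, and hence
$$\mathrm{TV}(\mu_t)\le\int\mathbb E\big[h(v(z))^{A_t}\big]\,\pi(dz). \tag{13}$$
If $w_0\le w^*$, then $h(v)\le h(1/w^*)=1-1/w^*$, which gives the last claim. □

### A.6 PROOF OF THEOREM 5

Write $g=\sqrt\gamma$ and $\ell=\log(1/\epsilon)$.

**Lower Bound** We have $\mu_{t+1}\le\mu_t+q_t$, and so $q_{t+1}\le q_t+g^2\mu_t$. Hence
$$g\mu_{t+1}+q_{t+1}\le(1+g)(g\mu_t+q_t).$$
It follows that $\mu_t\le(2/g)e^{ct}q_0$. Now apply (4).

**A Scalar Recursion** Fix $z$ with $\lambda=h(v(z))\in(0,1)$. Put $x_t=-\log\mathbb E\lambda^{A_t}$ and $y_t=-\log\mathbb E\lambda^{B_t}$. The recursion of Theorem 4 gives
$$x_{t+1}=x_t+y_t,\qquad y_{t+1}=y_t-\log\big(1-\gamma(1-e^{-x_t})\big)\ge y_t+\frac{g^2x_t}{1+x_t}.$$
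So $\zeta_t=x_t+y_t/g$ satisfies
$$\zeta_{t+1}-\zeta_t\ge y_t+\frac{gx_t}{1+x_t}\ge\frac{g\zeta_t}{1+\zeta_t}.$$
Let $\Psi(\zeta)=\zeta+\log\zeta$. By concavity of the logarithm and $g\ge c$,
$$\Psi(\zeta_{t+1})-\Psi(\zeta_t)\ge\frac{g\zeta_t}{1+\zeta_t}+\log\Big(1+\frac g{1+\zeta_t}\Big)\ge\frac{c\zeta_t+c}{1+\zeta_t}=c.$$
Since $\zeta_0\ge-\log\lambda\ge1-\lambda$, we obtain
$$\Psi(\zeta_t)\ge\log(1-\lambda)+ct. \tag{14}$$
Let $n=\lceil1/g\rceil$, and note that $nc\le2$. Because $y_t$ is nondecreasing, $x_{t+n}\ge x_t+ny_t\ge\zeta_t$.

**Upper Bound** Suppose first that $t\ge n$. Call $z$ *good* if
$$\pi\{y:v(y)\ge v(z)\}\ge\epsilon\qquad\text{and}\qquad\log w_0(z)\le ct-2-3\ell.$$
The points that are not good have $\pi$-mass at most $\epsilon+G(ct-2-3\ell)$.

At a good point, $1-\lambda=\mathbb E_\pi\min\{v,v(z)\}\ge\epsilon/w_0(z)>0$. If $\lambda=0$, the integrand of (13) vanishes. Otherwise (14) gives $\Psi(\zeta_{t-n})\ge2\ell\ge\Psi(\ell)$, so $x_t\ge\ell$ and the integrand is at most $\epsilon$. This proves the bound for $t\ge n$.

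If $t<n$, then $ct\le2$. Since $\pi(w_0\le\epsilon^3)\le\epsilon^3$, the claimed upper bound exceeds one. □

### A.7 PROOF OF PROPOSITION 1

For a law $\mu$ with density $r$, define
$$h_\mu(u)=\mathbb E_\pi(r-u)_+=\sup_{0\le f\le1}\{\mu(f)-u\pi(f)\}.$$
Then $\mathrm{TV}(\mu)=h_\mu(1)$, and $h_{\mu R}\le h_\mu$ for every $\pi$-invariant kernel $R$. For $x\in(0,1]$, let $u_\mu(x)$ be the unique solution of $h_\mu(u)=x$. The inequalities $h_\mu\le h_\nu$ and $u_\mu\le u_\nu$ are equivalent.

By Lemma 1, $\mu^+=\mu K_\mu$ has density $H(r)$, where $H(u)=2\int_0^uh_\mu$. Hence
$$h_{\mu^+}(H(u))=\int_u^\infty2h_\mu(s)\,\pi(r>s)\,ds=h_\mu(u)^2.$$
The layer-cake formula now gives
$$u_{\mu^+}(x^2)=H(u_\mu(x))=2\int_0^1\min\{u_\mu(x),u_\mu(y)\}\,dy.$$
Thus $h_\mu\le h_\nu$ implies $h_{\mu^+}\le h_{\nu^+}$. Lemma 1 also gives $\nu_n^+=\nu_{2n}$. By induction, $h_{\mu_t}\le h_{\nu_{2^t}}$, and we evaluate at $u=1$. □

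### A.8 PROOF OF THEOREM 6

Fix $p\in(0,1)$ and $0<\eta<1-p$. On $\{1,2,3\}$, put $\pi_1=1-p-\eta$ and $b=pe^{-D/p}$, and define
$$\pi=(\pi_1,\,p,\,\eta),\qquad q^*=\Big(\frac{\pi_1}W,\ \frac pW,\ 1-\frac{1-\eta}W\Big),\qquad\mu_0=(1-b-\eta,\ b,\ \eta).$$
Let $\mathcal Q=\{(1-a)\delta_1+aq^*:0\le a\le1\}$. Then $\pi\le Wq^*$ and $D(\mu_0)\le D$.

Put $b_t=\mu_t(\{2,3\})$ and $\kappa=1-\pi_1/W$. Up to a constant, the expected log-likelihood is $(1-b_t)\log(1-a\kappa)+b_t\log a$. Its maximizer is $a=\min\{1,b_t/\kappa\}$. Therefore
$$q_t(2)\le\frac{p\,b_t}{W-1+p}.$$
By (1), the mass moving from state 1 to state 2 is at most $q_t(2)$. The mass moving from state 1 to state 3 is at most $\eta/\pi_1$. So
$$b_{t+1}\le\Big(1+\frac p{W-1+p}\Big)b_t+\frac\eta{\pi_1}.$$
Use $\mathrm{TV}(\mu_T)\ge p-b_T$ and let $\eta\downarrow0$. This gives
$$\mathcal E(D,W,T)\ge p\left[1-e^{-D/p}\Big(1+\frac p{W-1+p}\Big)^T\right].$$
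Letting $p\uparrow1$ proves the first claim.

For the second claim, take $p=\frac12\sqrt{DW/T}\le\frac12$. Since $W\ge2$,
$$\frac{Tp}{W-1+p}\le\frac{2Tp}W=\frac D{2p}.$$
The bracket is then at least $1-e^{-D/(2p)}\ge1-e^{-1}$, which gives the constant $0.3$. The upper bound follows from Theorem 2(a) and $W+\frac12\le\frac54W$. □
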